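\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Quasi-Polynomial Region Complexity of\\ Deep Spiking Networks with Shared Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of causal regions of deep time-to-first-spike networks in which the neurons of each layer share their positive weights. Singh, Mont\'ufar and Kutyniok gave an upper bound that is exponential in the depth $L$ and left open whether exponential growth occurs. We show that at fixed width it never does: for all weights and thresholds, the number of regions is at most $\exp((\log L)^{O(1)})$. Growth of this intermediate kind does occur. Three inputs and width $4k+5$ suffice for $\exp(\Omega((\log L)^k))$ regions. Exponential growth returns when the width is as large as the depth, and already at width four when the shared synapses have delays. The upper bound follows from a general theorem with no metric assumptions: a composition of piecewise-affine maps whose orbits cross each other boundedly often has quasi-polynomially many pieces.
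\end{abstract}

\section{Introduction}

In a spiking neural network (SNN) with time-to-first-spike (TTFS) coding, every neuron fires once, and its firing time is its output. With positive weights and a ReLU response, the network computes a continuous piecewise-affine map. The pieces are the \emph{causal regions}, on which every neuron is triggered by a fixed set of presynaptic spikes. Their number plays the same role as the number of linear regions of a ReLU network. It limits how often the output can oscillate, and its exponential growth with depth is a standard explanation of the advantage of deep networks.

Singh, Mont\'ufar and Kutyniok \cite{SMK} proved that TTFS networks attain this exponential growth. They also singled out the \emph{shared-weight} regime, in which the neurons of a layer differ only in their thresholds. Such a layer has one membrane potential and $m$ thresholds, so it can be read as a single integrate-and-fire neuron that emits $m$ spikes (compare \cite{DPmulti}). A deep shared-weight network is then a chain of neurons passing on a spike train. For one layer, \cite{SMK} counts the regions exactly. For many layers, it gives an exponential upper bound, shows that its folding construction fails, and leaves open whether some other mechanism yields exponential growth \cite[Section 7.3]{SMK}.

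We answer this question. At any sufficiently large fixed width, the growth is neither polynomial nor exponential.

\paragraph{Contributions}
Let $R(d,m,L)$ be the maximal number of causal regions of a shared-weight network with $d$ inputs and $L$ layers of width $m$.
\begin{enumerate}[(i)]
\item For every $m$ there is a constant $C$ such that
\[
R(d,m,L)\le (m+1)^d\exp\bigl(C(\log L)^{C}\bigr)
\]
(Theorem~\ref{thm:upper}). We deduce this from a bound for arbitrary piecewise-affine systems with boundedly many crossings (Theorem~\ref{thm:general}). That bound also covers SNNs with exponential synapses and ReLU networks with totally nonnegative weight matrices.

\item The exponent of $\log L$ must grow at least linearly with the width. For $d\ge3$ and fixed $k\ge2$,
\[
R(d,4k+5,L)\ge\exp\bigl(\Omega((\log L)^k)\bigr).
\]
Width $3\log_2L$ gives at least $2^{L^{0.6}}$ regions for large $L$ (Theorem~\ref{thm:narrow}). Three inputs are necessary, since $R(2,m,L)\le 2m^2L+1$ (Proposition~\ref{prop:two}).

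\item For $d\ge3$ and $m\ge L$, we have $R(d,m,L)\ge m^{\lfloor (L-2)/12\rfloor}$ (Theorem~\ref{thm:wide}). For fixed $d$, this is optimal up to a constant factor in the exponent, even among networks without weight sharing.

\item If the neurons of a layer also share a vector of synaptic delays, then width four gives $2^{\lfloor L/3\rfloor}$ regions (Proposition~\ref{prop:delays}). Delays therefore make the difference between quasi-polynomial and exponential growth.
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:sign} shows that a shared-weight layer diminishes sign variation. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:conclusion} states what remains open.

\section{Related work}\label{sec:related}

\paragraph{Region complexity of ANNs}
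Folding constructions give ReLU networks of fixed width exponentially many linear regions in the depth \cite{MPCB,Serra}, and they lead to depth separations for sawtooth functions \cite{Telgarsky}. Much smaller counts are known for random parameters \cite{HR}. Our upper bound holds for all parameters of the architecture.

\paragraph{Expressivity of SNNs}
The piecewise-affine structure of TTFS networks is studied in \cite{SFK,NDP}, and causal pieces were introduced in \cite{DPpieces}. The closest work is \cite{SMK}. Its Theorem 7.3 gives
\[
R(d,m,L)\le\bigl((m+1)^d-m^d\bigr)\binom{2m-1}{m}^{L-1},
\]
and its Lemma C.1 rules out folding by one particular two-layer block. Dold, Elbr\"achter and Petersen \cite{DEP} later proved upper bounds of the form $m^{O(dL)}$ without weight sharing. These bounds are all exponential in $L$. We know of no earlier subexponential upper bound or superpolynomial lower bound for shared weights.

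\paragraph{Sign variation and other tools}
Totally nonnegative matrices do not increase the number of sign changes of a vector \cite{Pinkus}. This number is a classical Lyapunov function for tridiagonal cooperative systems, where it forces bounded solutions to converge in the autonomous case \cite{Smillie,MS}. Those results concern long-time behavior and do not count the pieces of a composition of unrelated maps.

The halving in Lemma~\ref{lem:cut} follows the pattern of Gusfield's bound for parametric shortest paths \cite{Gusfield}. We combine it with the Ramsey theorem for semialgebraic relations \cite{APPRS,CFPSS}. The lower bounds use Bennett's idea of recursive uncomputation \cite{Bennett} and the link between totally positive matrices and corner cutting \cite{GM}.

\section{TTFS SNN model with shared weights}\label{sec:model}

We write $\sigma(x)=\max\{0,x\}$ and $\1=(1,\dots,1)$. There are no synaptic delays except in Section~\ref{sec:delays}.

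\begin{definition}[Shared-weight network]
A \emph{shared-weight layer} has weights $w\in\R^n_{>0}$ and thresholds $0<\theta_1<\dots<\theta_m$. For input spike times $t\in\R^n$, its potential is
\[
P(\tau;t)=\sum_{i=1}^n w_i\,\sigma(\tau-t_i).
\]
Neuron $r$ fires at the unique time $F(t)_r$ at which the potential equals $\theta_r$. Its \emph{causal set} is
\begin{equation}\label{eq:causal}
S_r=\{i: t_i<F(t)_r\}=\{i: P(t_i;t)<\theta_r\}.
\end{equation}
A \emph{shared-weight network} is a composition of such layers, each with its own parameters. The \emph{causal pattern} of an input lists the causal sets of all neurons. The inputs with a given pattern form a \emph{causal region}.
\end{definition}

We use the following facts from \cite[Propositions 4.1, 5.1 and 6.4, Lemma 7.2]{SMK}. Causal regions are convex, and all firing times are affine on them. A layer with $d$ inputs has at most $(m+1)^d$ patterns. Its outputs lie in the cone
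\[
\cB_m=\{t\in\R^m: t_1\le\dots\le t_m\}.
\]
For $t\in\cB_n$, the causal sets are prefixes $\{1,\dots,q_r\}$ with $q_1\le\dots\le q_m$, and
\begin{equation}\label{eq:min}
F(t)_r=\min_{1\le q\le n}\frac{\theta_r+\sum_{i\le q}w_it_i}{W_q},\qquad W_q=w_1+\dots+w_q .
\end{equation}
In particular, a layer has at most $4^m$ patterns on $\cB_m$.

\section{Sign variation in a shared-weight layer}\label{sec:sign}

A \emph{sign word} of a vector $x$ is a sequence $(\sgn x_{i_1},\dots,\sgn x_{i_k})$ with $i_1<\dots<i_k$ whose terms are nonzero and alternate. Let $\nu(x)$ be the length of the longest sign word, with $\nu(0)=0$. The longest word begins with the sign of the first nonzero entry. We write $x'\preceq x$ if every sign word of $x'$ is a sign word of $x$.

\begin{lemma}\label{lem:vd}
Every shared-weight layer satisfies $F(t)-F(t')\preceq t-t'$ for all $t,t'\in\cB_n$.
\end{lemma}

\begin{proof}
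Put $g(\tau)=P(\tau;t')-P(\tau;t)$ and $\tau_r=F(t)_r$. The times $\tau_r$ increase with $r$, and $g(\tau_r)=P(\tau_r;t')-\theta_r$ has the sign of $F(t)_r-F(t')_r$.

Let $(s_1,\dots,s_k)$ be a sign word of $F(t)-F(t')$. The function $g$ is continuous and piecewise affine, vanishes near $-\infty$, and takes these signs in order. Hence there are times $\xi_1<\dots<\xi_k$, different from all input spike times, with $\sgn g'(\xi_a)=s_a$. We have
\[
g'(\xi)=\sum_{i:\,t_i'<\xi}w_i-\sum_{i:\,t_i<\xi}w_i .
\]
If $s_a=+$, some index $i_a$ therefore satisfies $t'_{i_a}<\xi_a<t_{i_a}$. If $s_a=-$, some index $i_a$ satisfies $t_{i_a}<\xi_a<t'_{i_a}$. In both cases $(t-t')_{i_a}$ has sign $s_a$.

If $s_a=+$, then $t'_{i_a}<\xi_a<\xi_{a+1}<t'_{i_{a+1}}$, so $i_a<i_{a+1}$. If $s_a=-$, the same holds with $t$ in place of $t'$. Thus $(s_1,\dots,s_k)$ is a sign word of $t-t'$.
\end{proof}

For the upper bound we need a strict version of this property, which a small smoothing provides. For $0<\varepsilon<1$, define $z=G_\varepsilon x$ by
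\[
z_m=x_m,\qquad z_i=(1-\varepsilon)x_i+\varepsilon z_{i+1}\quad(i<m).
\]

\begin{lemma}\label{lem:smooth}
The map $G_\varepsilon$ sends $\cB_m$ into itself and satisfies $G_\varepsilon x\preceq x$. If $x\ne0$ and $(G_\varepsilon x)_1=0$, then $\nu(G_\varepsilon x)<\nu(x)$.
\end{lemma}

\begin{proof}
For $x\in\cB_m$ we have $z_{i+1}\ge x_{i+1}\ge x_i$, so $z_i\le z_{i+1}$. For general $x$, we have $(1-\varepsilon)x_i=z_i-\varepsilon z_{i+1}$. At the last index of a maximal run of positive or of negative entries of $z$, the vector $x$ therefore has the sign of that run. This gives $z\preceq x$. Finally, suppose that $x\neq0$ and $z_1=0$, and let $z_{j+1}$ be the first nonzero entry of $z$. Then $x_j$ has the opposite sign, so the longest word of $z$ extends to a longer word of $x$.
\end{proof}

With only two inputs, a simpler monotonicity argument bounds the count.

\begin{proposition}\label{prop:two}
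For all $m$ and $L$, we have $R(2,m,L)\le 2m^2L+1$.
\end{proposition}

\begin{proof}
Shift time so that the earlier input fires at $0$ and the other at $x\ge0$. The derivatives of the input times with respect to $x$ form the nondecreasing sequence $(0,1)$. By \eqref{eq:min}, the derivatives in the next layer are weighted means over growing prefixes, so they are again nondecreasing. By induction, every difference $t_i-t_j$ with $j<i$ within a layer is nondecreasing in $x$, and so is $P(t_i;t)$. By \eqref{eq:causal}, each relation $i\in S_r$ changes at most once, and never for $i=1$. This gives at most $m^2L$ changes for each order of the two inputs.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $m$ there is a constant $C$ such that, for all $d$ and all $L\ge3$,
\[
R(d,m,L)\le(m+1)^d\exp\bigl(C(\log L)^C\bigr).
\]
\end{theorem}

The weights are unrestricted, so the layers may distort distances arbitrarily and may lose rank. The proof uses only signs and convexity, and we formulate it in that generality.

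\subsection{Systems with boundedly many crossings}

From now on, a \emph{sign change} of a sequence is a pair of consecutive terms with different signs in $\{-,0,+\}$.

\begin{definition}[Crossing system]\label{def:system}
A \emph{piecewise-affine system} of length $L$ with $q$ cells consists of a convex set $X\subseteq\R^p$ and maps $F_1,\dots,F_L\colon X\to X$. For each $\ell$, the set $X$ is partitioned into at most $q$ convex cells on which $F_\ell$ is affine. An \emph{orbit from time $a$} is a sequence $(x_\ell)_{a\le\ell\le L}$ in $X$ with $x_{\ell+1}=F_\ell(x_\ell)$. Its \emph{itinerary} on an interval $I$ lists the cells containing $x_\ell$ for $\ell\in I$.

The system is \emph{$M$-crossing} if there is a linear form $y$ such that, for any two orbits from the same time, the sequence $y(x_\ell-x'_\ell)$
\begin{enumerate}[(C1)]
\item has at most $M$ sign changes, and
\item has fewer than $M$ zeros at times $\ell\le b$ whenever $x_b\ne x_b'$.
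\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:general}
For every $M$ there is a constant $C$ such that an $M$-crossing system of length $L\ge2$ with $q$ cells has at most $(4q)^{(C\log L)^C}$ itineraries on $\{1,\dots,L\}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper} from Theorem~\ref{thm:general}]
The first layer contributes a factor of at most $(m+1)^d$. It remains to count the patterns of the other layers, which are maps $F_\ell\colon\cB_m\to\cB_m$ with at most $4^m$ cells.

Choose one witness in $\cB_m$ for each pattern. Going from the last layer to the first, lower the thresholds of each layer by a sufficiently small amount. At the witnesses, this keeps the causal sets \eqref{eq:causal} of that layer and removes all equalities $P(t_i;t)=\theta_r$. It also preserves the strict inequalities already obtained in later layers. By continuity, the witnesses then keep their patterns when every $F_\ell$ is replaced by $G_\varepsilon\circ F_\ell$ with $\varepsilon$ small.

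We show that the new system is $(2m+1)$-crossing, with $y$ the first coordinate. Let $\delta_\ell$ be the difference of two orbits. Lemmas~\ref{lem:vd} and~\ref{lem:smooth} give $\delta_{\ell+1}\preceq\delta_\ell$, so $\nu(\delta_\ell)\le m$ is nonincreasing. It drops strictly in two situations. The first is $\delta_\ell\ne0$ and $y(\delta_{\ell+1})=0$, by Lemma~\ref{lem:smooth}. The second is $y(\delta_\ell)y(\delta_{\ell+1})<0$, since the longest word of $\delta_{\ell+1}$ then occurs in $\delta_\ell$ and can be extended by the first entry.

Every other sign change leaves a run of zeros, so there are at most $2m+1$ sign changes. While $\delta_\ell\ne0$, every zero after the starting time lowers $\nu$, so there are at most $m$ zeros. This proves (C1) and (C2).
\end{proof}

\paragraph{Idea of the proof of Theorem~\ref{thm:general}}
If several orbits share an itinerary on an interval, then their convex combinations are orbits there. Given very many itineraries, we build two groups of orbits that have different itineraries on some interval but are interlaced at many nested scales. Each scale costs a factor $O(\log L)$ in the logarithm of the count. Using (C1), we then show that a bounded number of scales suffices to make a convex combination of one group meet a convex combination of the other $M$ times. This contradicts (C2).

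The interlacing is recorded by the following configuration. A nonempty set $E\subseteq\{\pm\}^n$ is an \emph{$i$-set} if its elements agree in all coordinates greater than $i$. The map $\rho_i$ negates the first $i$ coordinates.

\begin{definition}[Mirrored family]
Consider vectors $\Delta_\omega\in\R^{\{0,\dots,n\}}$ indexed by $\omega\in\{\pm\}^n$, and put $Q(E)=\conv\{\Delta_\omega:\omega\in E\}$. They form an \emph{$(M,n)$-mirrored family} if the following hold for every $0\le i\le n$ and every $i$-set $E$.
\begin{enumerate}[(M1)]
\item On the coordinates $i,\dots,n$, every point of $Q(E)$ has at most $M$ sign changes and fewer than $M$ zeros.
\item If $i<n$, the sign vectors of the points of $Q(\rho_{i+1}E)$ on the coordinates $0,\dots,i$ are exactly the negatives of those of $Q(E)$.
\end{enumerate}
\end{definition}

Theorem~\ref{thm:general} follows at once from Propositions~\ref{prop:exists} and~\ref{prop:none} below.

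\subsection{From itineraries to mirrored families}

Throughout, $h=\lceil\log_2L\rceil$.

\begin{lemma}\label{lem:cut}
Consider a list of $N$ distinct words over $q$ letters, with positions indexed by an interval $I$ of length at most $L$. There are a subinterval $I'\subseteq I$, a cut of the list into an initial and a final part, and $D$ distinct words on $I'$ that occur as restrictions on both sides of the cut, where
\[
N\le q(2D+2)^h.
\]
\end{lemma}

\begin{proof}
Let $D$ be the maximum over all subintervals and cuts. Let $N(I')$ be the number of distinct restrictions to $I'$. For a restriction $u$, let $\alpha(u)$ and $\beta(u)$ be the first and last places in the list where it occurs.

Split $I'$ into halves $I^-$ and $I^+$. A restriction to $I'$ is a pair of restrictions to the halves that occur at a common place. Name them $u$ and $v$ so that $\alpha(v)\le\alpha(u)$. Then $\alpha(v)\le\alpha(u)\le\beta(v)$. Given $u$, at most $D$ words $v$ satisfy $\alpha(v)\le\alpha(u)<\beta(v)$, and at most one satisfies $\beta(v)=\alpha(u)$. Hence
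\[
N(I')\le(D+1)\bigl(N(I^-)+N(I^+)\bigr).
\]
After at most $h$ halvings we reach single positions, which have at most $q$ restrictions.
\end{proof}

We also use the following theorem of Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir \cite{APPRS}, in the ordered form of \cite[Theorem 1.1, $k=2$]{CFPSS}. \emph{For every semialgebraic relation on pairs of points of a Euclidean space, there is a constant $c$ such that every sequence of at least $r^c$ points has a subsequence of length $r$ in which either all pairs, taken in order, are related or none are.} Repeated points cause no difficulty, since the place in the sequence can be appended as a coordinate.

\begin{proposition}\label{prop:exists}
For every $n$ there is a constant $c$ such that every $M$-crossing system with more than $(4q)^{(ch)^n}$ itineraries yields an $(M,n)$-mirrored family.
\end{proposition}

\begin{proof}
We construct intervals $I_0\supset I_1\supset\dots\supset I_n$ with strictly increasing left endpoints $\mu_i$, and families $\cF_0,\dots,\cF_n$. A member of $\cF_i$ is a \emph{bundle} $A=(A_\omega)_{\omega\in\{\pm\}^i}$ of orbits from time $1$ with a common itinerary on $I_i$. Distinct members of $\cF_i$ have distinct itineraries on $I_i$. We start with $I_0=\{1,\dots,L\}$ and one orbit for each itinerary.

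For $A,B\in\cF_i$, define the time sequences
\[
\Delta_\omega(A,B)=y(A_\omega)-y(B_{-\omega}).
\]
For $E\subseteq\{\pm\}^i$, let $\Sigma_E(A,B)$ be the set of sign vectors taken at the times $\mu_0,\dots,\mu_i$ by convex combinations of the $\Delta_\omega(A,B)$ with $\omega\in E$. Since $\Delta_{-\omega}(A,B)=-\Delta_\omega(B,A)$, we have
\begin{equation}\label{eq:anti}
\Sigma_{-E}(A,B)=-\Sigma_E(B,A).
\end{equation}

Represent each bundle by the $2^i(i+1)$ values of $y$ on its orbits at these times. By the Tarski--Seidenberg theorem, membership of a given sign vector in $\Sigma_E(A,B)$ is a semialgebraic relation between the two representing points. There are finitely many such relations, and they do not depend on the system. Order $\cF_i$ arbitrarily and apply the Ramsey theorem above to each relation in turn. We obtain a sublist of $N'$ bundles, with $|\cF_i|\le(2N')^{c_1}$ and $c_1=c_1(n)\ge1$, such that $\Sigma_E(A,B)$ equals a fixed set $\Sigma_E$ whenever $A$ precedes $B$.

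Apply Lemma~\ref{lem:cut} to the itineraries of this sublist on $I_i$. At least $D/q$ of the resulting words on $I'$ have the same first letter. They remain distinct on $I_{i+1}=I'\setminus\{\min I'\}$. For each of them, choose a bundle $A^-$ before the cut and a bundle $A^+$ after the cut with this itinerary on $I'$. Set $A_{(\omega,s)}=A^s_\omega$. These new bundles form $\cF_{i+1}$.

For any $A,B\in\cF_{i+1}$, we have
\[
\Delta_{(\omega,s)}(A,B)=\Delta_\omega(A^s,B^{-s}).
\]
Moreover, $A^-$ precedes $B^+$ and $B^-$ precedes $A^+$. By \eqref{eq:anti},
\begin{equation}\label{eq:mirror}
\Sigma_E(A^-,B^+)=\Sigma_E,\qquad \Sigma_{-E}(A^+,B^-)=-\Sigma_E .
\end{equation}

To track the sizes, put $N_i=\max\{|\cF_i|,1\}$ and $a_i=1+\log_{4q}N_i$. Then $2N'\le(4qN_{i+1})^{h+1}$, so $a_i\le3c_1h\,a_{i+1}$. With $c=3c_1$, the hypothesis gives $a_i>1$ for all $i\le n$. Thus every $\cF_i$ has at least two members, every $I_i$ is nonempty, and the construction runs to level $n$.

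Choose distinct $A,B\in\cF_n$, and let $\Delta_\omega$ list the values of $\Delta_\omega(A,B)$ at $\mu_0,\dots,\mu_n$. Fixing the coordinates of $\omega$ beyond $i+1$ selects two bundles of $\cF_{i+1}$, so \eqref{eq:mirror} gives (M2).

For (M1), let $E$ be an $i$-set. The orbits $A_\omega$ with $\omega\in E$ lie in one bundle of $\cF_i$. The cells are convex and the maps are affine on them. Any convex combination of these orbits therefore agrees on $I_i$ with an orbit from time $\mu_i$, which has the same itinerary on $I_i$. The same holds for the orbits $B_{-\omega}$. Hence the coordinates $i,\dots,n$ of a point of $Q(E)$ are values of $y$ on the difference of two orbits. These two orbits have different itineraries on $I_n$, so they differ at time $\mu_n$. Now (C1) and (C2) give (M1).
\end{proof}

\subsection{Mirrored families have bounded size}

For a polytope $Q$ and a set $J$ of coordinates, put
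\[
Q_J=\{v\in Q: v_a=0\text{ for all }a\in J\}.
\]
We call $Q$ \emph{stable} on a set $\Lambda$ of coordinates if the following holds. Whenever $J\subseteq\Lambda$ has fewer than $M$ elements, and $a<b$ are elements of $\Lambda\setminus J$ with no element of $J$ between them, every vertex $v$ of $Q_J$ satisfies $\sgn v_a=\sgn v_b$.

\begin{lemma}\label{lem:dichotomy}
Let $Q$ be stable on $\Lambda$, and let $1\le j\le M$. Suppose that $Q_J\neq\emptyset$ for all $J\subseteq\Lambda$ of size $j-1$. Then one of the following holds.
\begin{enumerate}[(a)]
\item $Q_J\ne\emptyset$ for all $J\subseteq\Lambda$ of size $j$.
\item There is a sign $s\in\{\pm\}$ such that, for every $J\subseteq\Lambda$ of size $j$ with largest element $b$, all $v\in Q_{J\setminus\{b\}}$ satisfy $\sgn v_b=s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|J|=j$ and $a\in J$. The set $Q_J$ is empty exactly when $v_a$ has one and the same nonzero sign at all vertices of $Q_{J\setminus\{a\}}$. Call this sign $s(J,a)$. By stability, neither the emptiness nor this sign changes if $a$ is moved to a neighboring element of $\Lambda$ outside $J$. Such moves connect all subsets of size $j$. If (a) fails, all the sets $Q_J$ are therefore empty.

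In that case, we claim that the signs $s(J,a)$ alternate along $J$. Let $a<b$ be consecutive in $J$, and put $Q'=Q_{J\setminus\{a,b\}}$. The projection of $Q'$ to the coordinates $a,b$ misses the origin, so some form $\alpha v_a+\beta v_b$ is positive on $Q'$. Evaluating it on the nonempty sets $Q_{J\setminus\{a\}}$ and $Q_{J\setminus\{b\}}$ gives $\sgn\alpha=s(J,a)$ and $\sgn\beta=s(J,b)$. By stability, every vertex of $Q'$ has $\sgn v_a=\sgn v_b$. If $\alpha$ and $\beta$ had the same sign, then $v_b$ would have that sign at every vertex of $Q'$. This contradicts $Q_{J\setminus\{a\}}\neq\emptyset$ and proves the claim.

A move preserves one term of the alternating sequence, so it preserves the last term. This gives (b).
\end{proof}

\begin{lemma}\label{lem:ramsey}
For all $M,V,r$ and $\eta>0$ there is an $r'$ with the following property. Let $|\Lambda|\ge r'$, and let $Q$ be a random polytope with at most $V$ vertices, all of whose points have at most $M$ sign changes on $\Lambda$. Then there is a fixed set $\Lambda'\subseteq\Lambda$ of size $r$ on which $Q$ is stable with probability at least $1-\eta$.
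\end{lemma}

\begin{proof}
Put $\gamma=\eta/(r2^r)$. For $\{a_1<\dots<a_k\}\subseteq\Lambda$ with $2\le k\le M+1$ and a position $u<k$, let $J$ consist of the elements other than $a_u$ and $a_{u+1}$. Call the position \emph{bad} if, with probability greater than $\gamma$, some vertex of $Q_J$ has different signs at $a_u$ and $a_{u+1}$. By Ramsey's theorem, if $r'$ is large enough, there is a set $\Lambda''\subseteq\Lambda$ of size at least $r+M+2^VM/\gamma$ in which badness depends only on $(k,u)$.

Suppose that $(k,u)$ is bad. Let $J$ consist of the $u-1$ smallest and the $k-u-1$ largest elements of $\Lambda''$. The remaining elements form at least $|\Lambda''|-M$ consecutive pairs. The expected number of these pairs at which some vertex of $Q_J$ changes sign then exceeds $2^VM$. However, every face of $Q_J$ is cut out of a face of $Q$, so $Q_J$ has at most $2^V$ vertices, each with at most $M$ sign changes. This is a contradiction.

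Thus no position is bad in $\Lambda''$. Take any $\Lambda'\subseteq\Lambda''$ of size $r$ and apply the union bound to its at most $r2^r$ stability conditions.
\end{proof}

\begin{proposition}\label{prop:none}
For every $M$ there is an $n$ such that no $(M,n)$-mirrored family exists.
\end{proposition}

\begin{proof}
Suppose that such a family exists with $n$ large. We choose sets $\Lambda_0\supseteq\dots\supseteq\Lambda_M$ and integers $k_0<\dots<k_M$, starting from $\Lambda_0=\{0,\dots,n\}$ and $k_0=0$. Let $\Gamma_j$ be the group generated by the commuting involutions $\rho_{k_1},\dots,\rho_{k_j}$. Every set $\Gamma_j\omega$ is a $k_j$-set with at most $2^j$ elements.

At step $j$, let $\omega$ be uniformly random. By (M1), Lemma~\ref{lem:ramsey} applies to $Q(\Gamma_{j-1}\omega)$ on $\Lambda_{j-1}\cap[k_{j-1},n]$, with $V=2^M$ and $\eta=1/(M2^{M+1})$. Let $\Lambda_j$ be the resulting set, let $J_j$ consist of its $j$ smallest elements, and put $k_j=\max J_j+1$. Choosing the sizes backwards from $|\Lambda_M|=2M$ shows that all steps can be carried out once $n$ exceeds a bound depending only on $M$.

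By the union bound, there is an $\omega_0$ such that $Q(\Gamma_{j-1}\omega)$ is stable on $\Lambda_j$ for all $1\le j\le M$ and all $\omega\in\Gamma_M\omega_0$. We prove by induction on $j$ that
\begin{equation}\label{eq:zeros}
Q(\Gamma_j\omega)_J\ne\emptyset\qquad\text{for all }\omega\in\Gamma_M\omega_0\text{ and all }J\subseteq\Lambda_j\text{ of size }j .
\end{equation}
The case $j=0$ is trivial. For $j\ge1$, the polytope $Q(\Gamma_j\omega)$ contains
\[
Q=Q(\Gamma_{j-1}\omega)\qquad\text{and}\qquad Q'=Q(\rho_{k_j}\Gamma_{j-1}\omega).
\]
By the induction hypothesis, Lemma~\ref{lem:dichotomy} applies to both on $\Lambda_j$. If either satisfies (a), we are done. Otherwise they satisfy (b), with signs $s$ and $s'$. The set $\Gamma_{j-1}\omega$ is a $(k_j-1)$-set, and $J_j\subseteq\{0,\dots,k_j-1\}$. Reading (M2) on the coordinates $J_j$ gives $s'=-s$.

Now let $J\subseteq\Lambda_j$ be any set of size $j$, with largest element $b$. A point of $Q_{J\setminus\{b\}}$ and a point of $Q'_{J\setminus\{b\}}$ have opposite signs at $b$. The segment between them contains a point that vanishes on $J$. This proves \eqref{eq:zeros}.

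Finally, take $j=M$ and let $J$ consist of the $M$ largest elements of $\Lambda_M$. They are all at least $k_M$, and $\Gamma_M\omega_0$ is a $k_M$-set. Hence \eqref{eq:zeros} contradicts (M1).
\end{proof}

This completes the proofs of Theorems~\ref{thm:general} and~\ref{thm:upper}.

\subsection{Interpretation}

Apart from the piecewise-affine structure, the model entered the proof only through Lemma~\ref{lem:vd}. The bound therefore extends to other architectures that diminish sign variation.

\begin{corollary}
For every $m$ there is a constant $C$ such that the following hold for $L\ge3$.
\begin{enumerate}[(i)]
\item A ReLU network with $L$ layers, whose weight matrices are $m\times m$ with all minors nonnegative, has at most $\exp(C(\log L)^C)$ activation patterns.
\item The bound of Theorem~\ref{thm:upper} holds for non-leaky integrate-and-fire neurons with exponential synapses \cite{Mostafa}, whose potential is $\sum_iw_i\,\sigma(1-e^{t_i-\tau})$, provided that in each layer all thresholds are smaller than $\sum_iw_i$.
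\end{enumerate}
\end{corollary}

\begin{proof}
(i) Such a matrix $W$ satisfies $Wx\preceq x$ \cite[Chapter 3]{Pinkus}, and $\sigma(x)-\sigma(x')\preceq x-x'$ because $\sigma$ is nondecreasing. Repeat the proof of Theorem~\ref{thm:upper} with $X=\R^m$, lowering biases instead of thresholds.

(ii) In the variables $z_i=e^{t_i}$ and $\zeta=e^\tau$, the firing condition is $P(\zeta;z)=\theta_r\zeta$. The layers are continuous and piecewise linear on $X=\cB_m\cap\R^m_{>0}$, with convex cells given by the conditions $P(z_i;z)<\theta_rz_i$ and their negations. If $\zeta_r$ and $\zeta_r'$ are the outputs for $z$ and $z'$, then $P(\zeta_r;z')-P(\zeta_r;z)$ has the sign of $\zeta_r-\zeta_r'$. The proofs of Lemma~\ref{lem:vd} and Theorem~\ref{thm:upper} now apply unchanged.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $T_N(x)=\operatorname{dist}(Nx,2\mathbb Z)$ be the sawtooth with $N$ pieces on $[0,1]$. It satisfies $T_N\circ T_{N'}=T_{NN'}$. All our lower bounds come from approximating $T_N$ for large $N$.

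\subsection{Planar circuits}

We encode numbers as small displacements of well-separated spikes. The layers then act like a circuit whose wires cannot cross.

\begin{definition}[Planar circuit]
A \emph{planar circuit} transforms a row $(x_1,\dots,x_n)$ of real numbers by a sequence of steps of two kinds.
\begin{itemize}
\item A \emph{sweep} outputs $x'_1=x_1$ and $x_i'=\lambda_ix'_{i-1}+(1-\lambda_i)x_i$, with constants $\lambda_i\in[0,1]$.
\item A \emph{selection} outputs a row whose entries have the form $x_i+b$, at \emph{position} $i$, or $\min\{x_i+b,x_{i+1}\}$, at position $i+\frac12$. Each entry has its own constant $b$. The positions are nondecreasing, and each half-integer position occurs at most once.
\end{itemize}
\end{definition}

In a sweep, we take $\lambda_i=0$ wherever no value is specified, which leaves that entry unchanged.

\begin{lemma}\label{lem:circuit}
Apply to $(0,x,0)$ a planar circuit with at most $L$ steps and rows of length at most $m$. Suppose that a linear combination of its outputs differs from $T_N(x)$ by less than $1/2$ on $[0,1]$. Then $R(d,m,L)\ge N$ for all $d\ge3$.
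\end{lemma}

\begin{proof}
Pad the input row to length $d$, and all other rows to length $m$, by entries on the right that are never read. Consider a layer with inputs $t=\tau+\gamma x$, where the base times $\tau_1<\dots<\tau_n$ are fixed, $x$ ranges over a bounded set, and $\gamma>0$ is small. The prefix means $\bar x_i=\sum_{j\le i}w_jx_j/W_i$ satisfy
\[
\bar x_i=\lambda_i\bar x_{i-1}+(1-\lambda_i)x_i,\qquad \lambda_i=W_{i-1}/W_i,
\]
and the weights can be chosen to give any $\lambda_i\in(0,1)$.

Choose strictly increasing output base times $\tau'_r$. For an output at position $i$, take $\tau_r'\in(\tau_i,\tau_{i+1})$, where $\tau_{n+1}=\infty$. For an output at position $i+\frac12$, take $\tau'_r=\tau_{i+1}$. Set $\theta_r=P(\tau'_r;\tau)+\gamma W_ib$. For small $\gamma$, these thresholds are positive and strictly increasing. In \eqref{eq:min}, only the prefix $i$ can be minimal in the first case, and only $i$ or $i+1$ in the second. Hence $F(t)_r=\tau'_r+\gamma x'_r$, where respectively
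\[
x'_r=\bar x_i+b\qquad\text{or}\qquad x'_r=\min\{\bar x_i+b,\ \bar x_{i+1}+\lambda_{i+1}b\}.
\]
Sweeps are limits of these maps, and selections are their limits as all $\lambda_i\to0$. The convergence is uniform on bounded sets.

First choose the weights so that the error from $T_N$ stays below $1/2$. Then choose $\gamma$ so small that the formulas above hold in all layers. Along a segment of inputs, an affine function of the output times now rises and falls alternately on $N$ consecutive intervals. Each causal region meets the segment in an interval on which this function is affine, so there are at least $N$ regions. Appending layers does not reduce their number.
\end{proof}

Both constructions below use the following \emph{splitting gadget}. Let $u$ and $u+\phi$ be adjacent entries. Fix $b_1,\dots,b_K\in\R$ and $\kappa_1,\dots,\kappa_K>0$ with sum $1$, and put $\alpha_r=\kappa_1+\dots+\kappa_r$. A selection makes $K$ copies of $u+\phi$, and a sweep turns them into $u+\alpha_r\phi$. A second selection keeps $u$ and $u+\phi$ and places between them the $K$ entries
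\begin{equation}\label{eq:gadget}
\min\{u+\alpha_{r-1}\phi+\kappa_rb_r,\ u+\alpha_r\phi\}=u+\alpha_{r-1}\phi+\kappa_r\min\{b_r,\phi\}.
\end{equation}

\subsection{Wide networks}

\begin{theorem}\label{thm:wide}
If $d\ge3$ and $m\ge L\ge2$, then $R(d,m,L)\ge m^{\lfloor(L-2)/12\rfloor}$.
\end{theorem}

\paragraph{Idea of the construction}
We keep all intermediate results $z_1=x,z_2,\dots,z_j$ and view the entries of the row as linear forms in these variables. The left part of the row is a simplex of such forms, and the next entry lies in its interior. A single sweep can then produce an entry that differs from this one in any prescribed direction. This lets us apply a nonlinearity to any linear combination of the earlier results. Each such operation uses up one interior point.

\begin{proof}
Call a row $(v_0,\dots,v_j;r_1,\dots,r_h)$ of points of $\R^j$ \emph{nested} if $v_0,\dots,v_j$ are affinely independent and, when $h\ge1$, two further conditions hold. First, $r_1$ lies in the interior of their convex hull. Second, $(\bar v_0,\dots,\bar v_j;r_2,\dots,r_h)$ is nested, where the $\bar v_i$ are the prefix means weighted by the barycentric coordinates of $r_1$. By induction on $h$, being nested is an open condition.

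Nested rows can be extended by one dimension. Let $(v_0,\dots,v_j;r_1,\dots,r_h)$ be nested in $\R^j\subset\R^{j+1}$, and let $a\notin\R^j$. Put $r_0'=a$ and $r'_i=(r'_{i-1}+r_i)/2$. Then
\begin{equation}\label{eq:extend}
(v_0,\dots,v_j,a;\ r_1',\dots,r_h')\quad\text{is nested in }\R^{j+1}.
\end{equation}
Indeed, $r_1'$ lies in the interior of the new simplex, and the corresponding prefix means are $\bar v_0,\dots,\bar v_j,r_1'$. Since $r_1'\notin\R^j$, the claim follows by induction on $h$.

Now suppose that the current row is a nested row of linear forms in $z=(z_1,\dots,z_j)$, with $h\ge1$. Given a linear form $\phi$ and numbers $b_1,\dots,b_K$, we add the variable
\[
z_{j+1}=\sum_{r=1}^K\min\{b_r,\phi(z)\}
\]
in six steps. One sweep replaces the $v_i$ by the prefix means that end at $u=r_1-\delta\phi$. For small $\delta>0$, these means together with $r_2,\dots,r_h$ still form a nested row. Next, apply the splitting gadget to the adjacent entries $u$ and $r_1=u+\delta\phi$, with $\kappa_r=1/K$ and constants $\delta b_r$. By \eqref{eq:gadget}, the mean of the inserted entries is
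\[
a=u+\frac{(K-1)\delta}{2K}\,\phi+\frac{\delta}{K^2}\,z_{j+1}.
\]
One more sweep computes this mean, overwrites $r_1$ with it, and continues with $\lambda_i=1/2$ through $r_2,\dots,r_h$. A selection deletes the inserted entries. By \eqref{eq:extend}, the new row is nested, and its length has not changed.

Let $p=\lfloor(L-2)/12\rfloor$, and assume $p\ge1$. A selection and a sweep turn $(0,x,0)$ into the nested row $(0,x;\ x/2,x/4,\dots,x/2^{2p})$. On $[0,1]$ we have
\[
T_{2K}(\xi)=2K\Bigl(\xi+2\sum_{r=1}^K\min\Bigl\{\frac{2r-1}{2K},\xi\Bigr\}-2\sum_{r=1}^K\min\Bigl\{\frac{2r}{2K},\xi\Bigr\}\Bigr).
\]
Each application of $T_{2K}$ therefore needs two new variables. After $2+12p$ steps, $T_{(2K)^p}(x)$ is a linear form in the variables, and hence a linear combination of the entries. The rows have length at most $2p+2+K$. Take $K=m-2p-2\ge m/2$ and apply Lemma~\ref{lem:circuit}.
\end{proof}

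\subsection{Narrow networks}

\begin{theorem}\label{thm:narrow}
There is an absolute constant $c$ such that, for all integers $d\ge3$, $k\ge2$, $h\ge0$, $m\ge4k+5$ and $L\ge ck^23^h$,
\[
\log_2R(d,m,L)\ \ge\ \sum_{i=0}^k\binom hi .
\]
In particular, $\log R(d,4k+5,L)=\Omega((\log L)^k)$ for fixed $k$, and $R(d,m,L)\ge2^{L^{0.6}}$ for large $L$ and $m\ge3\log_2L$.
\end{theorem}

\paragraph{Idea of the construction}
A narrow network cannot keep all intermediate results, so it has to erase them by running their computation backwards. We show that a row of bounded length can store $k$ numbers and apply any sufficiently small invertible kink to them. We then compose such kinks recursively.

A \emph{kink} of a Euclidean space is a map $z\mapsto z+v\,\sigma(b-\phi(z))$, where $v$ is a vector, $\phi$ is a linear form and $b\in\R$. Its \emph{size} is $\|v\|\|\phi\|$. A kink of size at most $1/2$ is inverted by the kink with $v$ replaced by $-v/(1-\phi(v))$, which has at most twice the size. A composition of kinks of total size $\delta\le1$ differs from the identity by a $2\delta$-Lipschitz map.

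Let $n=2k+2$. Let $\cV\subset\R^n$ be the space of rows that are invariant under reversal, and put $Z=\cV/\R\1$. This space has dimension $k$.

\begin{lemma}\label{lem:register}
There is an invertible linear map $H$ of $Z$ with the following property. For every kink $U$ of $Z$ of sufficiently small size, some planar circuit with $O(k^2)$ steps and rows of length at most $4k+5$ maps $\cV$ into $\cV$ and induces $H\circ U$ on $Z$.
\end{lemma}

\begin{proof}
A matrix is \emph{totally positive} if all its minors are positive. By the Loewner--Whitney theorem \cite{FZ}, a totally positive $p\times p$ matrix is a product $M_s\cdots M_1$ of $O(p^2)$ factors, each either positive diagonal or of the form $I+a\,e_ie_{i\pm1}^\top$ with $a>0$. Suppose that its rows sum to $1$. Put $u_i=M_i\cdots M_1\1$, and replace $M_i$ by $\diag(u_i)^{-1}M_i\diag(u_{i-1})$. The product is unchanged, and each nontrivial factor now replaces one entry by a convex combination of itself and a neighbor. For a left neighbor, this is a sweep. For a right neighbor, we copy the neighbor, sweep, and delete the old entry. The matrix is thus computed in $O(p^2)$ steps with rows of length at most $p+1$.

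The Gaussian matrices $(e^{-(i-j)^2})$ are totally positive \cite{Pinkus}. Let $B$ be the $n\times n$ one, with rows normalized to sum $1$. Let $\widehat E$ be the $2n\times2n$ one, with the columns outside the middle $n$ multiplied by $\varepsilon>0$ and the rows then normalized. Let $E$ consist of the middle $n$ rows of $\widehat E$. As $\varepsilon\to0$, the middle block of $E$ tends to $B$, and $B^{-1}\1=\1$. We can therefore fix $\varepsilon$ and a vector $\kappa\in\R^{2n}$ with sum $1$, positive on the middle $n$ coordinates and zero elsewhere, such that $E\kappa\in\R\1$.

Apply the splitting gadget to the two middle entries of a row $x\in\R^n$, using the $n$ positive entries of $\kappa$ and a common constant $b$. By \eqref{eq:gadget}, the result is
\[
Dx+\kappa\min\{b,\ x_{k+2}-x_{k+1}\}
\]
for a fixed linear map $D$. On $\cV$, the map $D$ inserts $n$ copies of $x_{k+1}$. Thus $ED$ agrees on $\cV$ with the square matrix obtained from $E$ by adding up $n+1$ consecutive columns. Its determinant is a sum of positive minors. Since $B$ and $E$ commute with reversal, $H=EDB$ is an invertible map of $\cV$. It fixes $\1$, so it induces an invertible map of $Z$.

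Let $U(z)=z+v\,\sigma(b-\phi(z))$. After rescaling, both $v$ and $\phi$ are small. Lift $v$ to a small vector of $\cV$, and extend $\phi$ to a small form on $\R^n$ with $\phi(\1)=0$. The matrix $B'=B+e_{k+2}\phi$ is totally positive with row sums $1$. For $x\in\cV$, applying $B'$ and then the gadget gives
\[
DB'x+\kappa\min\{b,\phi(x)\}.
\]
The map $(x,s)\mapsto DB'x+s\kappa$ is injective on $\cV\times\R$, also for $\phi=0$, and it depends continuously on $\phi$. Hence there is a matrix $E'$, tending to $E$ as $v,\phi\to0$, such that
\[
E'DB'x=Hx\quad(x\in\cV),\qquad E'\kappa=E\kappa-Hv .
\]
Taking $x=\1$ shows that $E'$ has row sums $1$. Replacing the middle rows of $\widehat E$ by $E'$ preserves total positivity, so a circuit can apply this matrix and delete the outer rows. After adding the constant row $bHv$, the output is
\[
H\bigl(x+v\,\sigma(b-\phi(x))\bigr)+E\kappa\min\{b,\phi(x)\}.
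\]
The last term is a multiple of $\1$, and all rows have length at most $2n+1=4k+5$.
\end{proof}

Fix an inner product on $Z$ and an orthonormal basis $e_1,\dots,e_k$ in which $e_k$ is the class of $(0,1,\dots,1,0)$. Call a triple $(j,s,N)$ \emph{feasible} if the following holds for every unit vector $u\in Z$ and every $\delta>0$. There are $\eta>0$ and a composition $U$ of at most $s$ kinks, of total size at most $\delta$ and with forms vanishing on $e_{j+1},\dots,e_k$, such that
\begin{equation}\label{eq:feasible}
\|U(xe_j)-xe_j-\eta\,T_N(x)\,u\|\le\delta\eta\qquad\text{for all }x\in[0,1].
\end{equation}

\begin{lemma}\label{lem:uncompute}
Every triple $(j,N,N)$ is feasible. If $(j,s,N)$ and $(j-1,s',N')$ are feasible, then so is $(j,2s+s',NN')$.
\end{lemma}

\begin{proof}
Write $T_N(x)=\sum_{i=0}^{N-1}a_i\sigma(x-i/N)$ on $[0,1]$, and compose the kinks $z\mapsto z+\eta a_i\,\sigma(z_j-i/N)\,u$. Their total size is $O(\eta)$, and the error in \eqref{eq:feasible} is $O(\eta^2)$. Taking $\eta$ small proves the first claim.

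For the second claim, fix $u$ and a small $\delta$. Take $U',\eta'$ for $(j-1,s',N')$, with direction $u$ and accuracy $\delta$. Then take $U,\eta$ for $(j,s,N)$, with direction $e_{j-1}$ and accuracy $\min\{\delta,\eta'\}$. The map $U'_\eta(z)=\eta\,U'(z/\eta)$ consists of kinks of the same sizes as those of $U'$. We show that $U^{-1}\circ U'_\eta\circ U$ has the required properties. It consists of at most $2s+s'$ kinks, of total size at most $4\delta$, whose forms vanish on $e_{j+1},\dots,e_k$.

The point $p=U(xe_j)$ lies within $\eta\eta'$ of $xe_j+\eta T_N(x)e_{j-1}$. The map $U'_\eta-\mathrm{id}$ is $2\delta$-Lipschitz and does not depend on the $j$th coordinate. Therefore
\[
U'_\eta(p)-p=\eta\eta'\,T_{N'}(T_N(x))\,u+O(\delta\eta\eta').
\]
Since $U^{-1}-\mathrm{id}$ is $O(\delta)$-Lipschitz and $U^{-1}(p)=xe_j$, it follows that
\[
U^{-1}(U'_\eta(p))-xe_j=\eta\eta'\,T_{NN'}(x)\,u+O(\delta\eta\eta').
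\]
The implied constants are absolute and $\delta$ is arbitrary, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Put $f(j,h)=\sum_{i=0}^j\binom hi$. We claim that $(j,3^{h+1},2^{f(j,h)})$ is feasible for $1\le j\le k$. For $h=0$ or $j=1$, we have $f(j,h)=h+1$, and the first part of Lemma~\ref{lem:uncompute} applies. The other cases follow by induction from the second part, since $f(j,h+1)=f(j,h)+f(j-1,h)$.

Take the kinks $U_1,\dots,U_s$ for $j=k$ and $u=e_1$, where $s\le3^{h+1}$. Choose $\delta<1/2$ so small that Lemma~\ref{lem:register} applies to every kink $H^{i-1}U_iH^{1-i}$. Composing the corresponding circuits induces $H^sU_s\cdots U_1$ on $Z$. One initial selection turns $(0,x,0)$ into $(0,x,\dots,x,0)$, which represents $xe_k$. Apply $H^{-s}$ to the output, take the first coordinate, and divide by $\eta$. By \eqref{eq:feasible}, the result is within $\delta$ of $T_N(x)$ for $N=2^{f(k,h)}$. The circuit has $O(k^23^h)$ steps, so Lemma~\ref{lem:circuit} gives the bound.

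For fixed $k$, take $h=\log_3L-O(1)$. For the last assertion, take $h=k$ as large as $ck^23^k\le L$ allows. For large $L$, we then have $4k+5\le3\log_2L$ and $f(k,k)=2^k\ge L^{0.6}$, since $\log_32>0.63$.
\end{proof}

\subsection{Shared delays}\label{sec:delays}

Suppose now that the neurons of a layer also share delays $d_i\ge0$, so that spike $i$ arrives at time $t_i+d_i$. Causal sets are defined by arrival times. They are still nested prefixes of a common order, as noted in \cite[Section 9]{SMK}. However, delays can reorder the spikes, and Lemma~\ref{lem:vd} no longer holds.

\begin{proposition}\label{prop:delays}
With shared weights and shared delays, a network with two inputs and $L$ layers of width four can have at least $2^{\lfloor L/3\rfloor}$ causal regions.
\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem:circuit}, delays can put the base arrival times in any order. We may therefore permute the row before each step. Starting from $(u,u+a\xi)$ with $a>0$ and $\xi\in[0,1]$, a selection and a permutation give $(u,u+a\xi,u,u+a\xi)$. A sweep and a selection then give
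\[
\bigl(u+a\xi/2,\ \min\{u+a/2,\ u+a\xi\}\bigr).
\]
The second entry exceeds the first by $(a/4)\,T_2(\xi)$. Starting from $(0,x)$, we thus apply $T_2$ once every three layers, and the count follows as in Lemma~\ref{lem:circuit}.
\end{proof}

\subsection{Interpretation}

The bounds give a depth separation. Fix $d$ and $m$, allow an affine encoder and decoder, and consider approximating $T_{2^f}$ on $[0,1]$ with error less than $1/2$. This requires $2^f$ regions. By Theorem~\ref{thm:upper}, a shared-weight network without delays therefore needs depth $\exp(\Omega(f^{1/C}))$. For $d\ge3$ and $m\ge4k+5$, the construction of Theorem~\ref{thm:narrow} achieves depth $\exp(O(f^{1/k}))$. With shared delays, depth $3f$ suffices at width four.

Additional width can make up for the missing delays. For fixed $d\ge3$ and $m\ge L\ge14$, Theorem~\ref{thm:wide} and the upper bound of \cite{DEP} give
\[
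\log R(d,m,L)=\Theta(L\log m),
\]
which is the same order as without weight sharing.

\section{Conclusion}\label{sec:conclusion}

A shared-weight layer cannot increase the number of times that two spike trains cross. At fixed width, this rules out every mechanism for exponential growth in depth. Such networks can nevertheless fold their input repeatedly, provided that they store or uncompute the intermediate results. For $d\ge3$ and every fixed $m\ge13$, the maximal number of causal regions is superpolynomial and at most quasi-polynomial in the depth.

\paragraph{Future work}
We have not determined the optimal exponent of $\log L$. Our lower bound on it is $\lfloor(m-5)/4\rfloor$, while our upper bound comes from Ramsey's theorem and is very large. It is also open how wide a network must be for its count to be exponential in $L$. Finally, our constructions use very small timing differences and widely varying weights. It would be useful to know how many regions remain at a fixed temporal resolution.

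\end{document}
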